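# Exact Minimax Risk of Log-Spectral Density Estimation for Causal Linear Time Series with a Known non-Gaussian Innovation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax $L_2$-risk, constant included, for estimating the log-spectral density of a causal, invertible linear process from $T$ observations. The innovation law is known and has moments of all orders. The Fisher information $J(t)$ of an innovation perturbed by $N(0,t)$ noise is assumed to vary regularly at zero with index $-\beta$, $0\le\beta<1$. This allows finite Fisher information as well as uniform and exponential innovations. The parameter set may be any closed star-shaped class with a polynomial white noise rate and $L_2$-smoothness above $1/(2-2\beta)$.

The risk is asymptotically the solution of $R=\mathcal R_\beta(TJ(R))$, where $\mathcal R_\beta$ is a functional of the Gaussian white noise model that involves a whole range of noise levels. For $\beta=0$, and asymptotically for Sobolev ellipsoids, it is the usual minimax risk. For $\beta>0$ and Besov bodies $B^m_{p,p}$ with small $p$ it is strictly smaller. With uniform or exponential innovations and fixed $L_2$-smoothness, the ratio of the true risk to the value predicted by the usual white noise risk tends to $1/4$ as $T\to\infty$ and then $p\to0$.

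*Mathematics Subject Classification.* Primary 62M15; Secondary 62C20, 62G20.
*Key words and phrases.* Spectral density, non-Gaussian linear process, exact minimax risk, Besov bodies, smoothed Fisher information.

## 1. Introduction

How accurately can the spectral density of a non-Gaussian time series be estimated? Neumann (1996) showed under cumulant conditions that thresholded wavelet coefficients of the periodogram perform like their counterparts in Gaussian white noise. They attain the rate $T^{-2m/(2m+1)}$ on Besov balls, including the balls with small $p$ that model spectra with peaks. The matching lower bound, however, comes from Gaussian processes. This leaves open whether a given non-Gaussian law permits more, and whether the optimal risk can still be read off from the white noise model. We answer both questions for causal linear processes with a known innovation law, under assumptions (A1) through (A3) below.

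Let $\theta\in\Theta$ be the sequence of Fourier coefficients of the log-spectrum. Let $\mathcal M(\lambda)$ be the minimax quadratic risk over $\Theta$ in the white noise model with precision $\lambda$,
$$Y_k=\theta_k+\lambda^{-1/2}Z_k,\qquad k=1,2,\dots\tag{1.1}$$
There is a natural guess. If an estimator has squared error $R$, its residuals should resemble the innovations plus $N(0,R)$ noise. Each residual then carries Fisher information $J(R)$, which suggests that the minimax risk solves
$$R=\mathcal M(TJ(R)).\tag{1.2}$$
We show that (1.2) gives the right order. It gives the right constant if $\beta=0$, and on Sobolev ellipsoids. In general its constant is wrong, and Theorem 5.1 provides the correct equation.

The reason is as follows. One observation carries Shannon information $\frac12\int_0^RJ(t)\,dt$. This exceeds the amount $RJ(R)/2$ accounted for in (1.2) by the factor $1/(1-\beta)$. The surplus is of no use against the Gaussian priors that are least favorable on ellipsoids. It does help to locate a sparse set of large wavelet coefficients. Thus the white noise benchmark breaks down on spatially very inhomogeneous classes, which are of particular interest in spectral analysis.

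For Gaussian series, constants of the type found by Pinsker (1980) are known, see Efromovich (1998), and Golubev, Nussbaum and Zhou (2010) proved asymptotic equivalence to (1.1). Gains from non-Gaussian innovations are classical in parametric models, see Kreiss (1987) and Davis and McCormick (1989). Faster rates under irregular regression errors were obtained by Jirak, Meister and Reiß (2014) and Yi and Neykov (2024), and Meister and Reiß (2013) found a Poisson approximation for such regression experiments. Equations like (1.2) occur for regression with independent Gaussian design in Donoho, Maleki and Montanari (2011), Bean et al. (2013) and Donoho and Montanari (2016).

Closest in method are the formulas for Bayes risks of Reeves and Pfister (2019) and Barbier et al. (2019), which concern independent designs and priors with independent, identically distributed coordinates. From the former we take the use of a conditional central limit theorem for information increments. The Hamilton–Jacobi point of view is that of Mourrat (2021), and the flow in the proof of Proposition 4.3 is a form of the adaptive interpolation of Barbier and Macris (2019). Here the design is the past of the series itself, and a minimax theorem requires arbitrary priors. We therefore derive a Hamilton–Jacobi equation that holds realization by realization.

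Section 2 introduces the model and the functional $\mathcal R_\beta$. Section 3 collects inequalities for shifted innovation densities. In Section 4 we relate Bayes risks in the time series to Bayes risks in white noise. The minimax theorem and its consequences follow in Section 5. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2. Basic tools

For a summable real sequence $\theta=(\theta_k)_{k\ge1}$ define $a_k(\theta)$ by $\exp(\sum_{k\ge1}\theta_kz^k)=\sum_{k\ge0}a_k(\theta)z^k$. We observe
$$X_n=\sum_{k\ge0}a_k(\theta)\varepsilon_{n-k},\qquad n=1,\dots,T.\tag{2.1}$$
The spectral density is $f_\theta(\omega)=(2\pi)^{-1}\exp(2\sum_k\theta_k\cos k\omega)$, and the loss is
$$\frac1{4\pi}\int_{-\pi}^{\pi}(\log f_{\hat\theta}-\log f_\theta)^2\,d\omega=\|\hat\theta-\theta\|^2 .$$
Here $\|\cdot\|$ is the $\ell_2$-norm. Estimators may be randomized. The letters $C,c$ denote positive constants that may change from line to line.

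**(A1)** The $\varepsilon_n$ are independent and have a common known law with mean 0, variance 1 and finite moments of all orders.

Let $g_t$ be the density of $\varepsilon_1+\sqrt tZ$, with $Z\sim N(0,1)$ independent of $\varepsilon_1$. Put
$$J(t)=\int (g_t')^2/g_t,\qquad \kappa(t)=tJ(t).$$
The function $J$ is continuous and nonincreasing, and $1/(1+t)\le J(t)\le 1/t$.

**(A2)** For some $\beta\in[0,1)$ and all $y>0$, $J(yt)/J(t)\to y^{-\beta}$ as $t\to0$.

With $\gamma=(1-\beta)/2$, Potter's bound (Bingham, Goldie and Teugels, 1987) and the monotonicity of $J$ give
$$\kappa(yt)\le C(y^\gamma+y)\,\kappa(t),\qquad y>0,\ 0<t\le1.\tag{2.2}$$

*Remark 2.1.* If the innovations have finite Fisher information $J_0$, then $J(t)\uparrow J_0$ and $\beta=0$. The index does not depend on location and scale. For the uniform law on $[0,1]$ we have $g_t(x)=\Phi(x/\sqrt t)-\Phi((x-1)/\sqrt t)$. Hence $J(t)\sim2t^{-1/2}\int\varphi^2/\Phi$ and $\beta=1/2$.

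For the gamma law with shape $a<2$, $g_t(x)$ is a constant multiple of $e^{t/2-x}t^{(a-1)/2}G((x-t)/\sqrt t)$, where $G(y)=\int_0^\infty z^{a-1}\varphi(y-z)\,dz$. Since $\int (G')^2/G<\infty$, we get $J(t)\sim Ct^{a/2-1}$. In particular, $\beta=1/2$ for the exponential law.

**(A3)** The set $\Theta\subset\ell_2$ is closed, and $c\Theta\subset\Theta$ for $0\le c\le1$. Moreover,

(i) $\sup_{\theta\in\Theta}\sum_{k\ge n}\theta_k^2\le Cn^{-2s}$ for all $n\ge1$ and some $s>1/(2-2\beta)$,

(ii) $\mathcal M(\lambda)\asymp\lambda^{-2m/(2m+1)}$ as $\lambda\to\infty$, for some $m>0$.

Balls in $B^m_{p,q}$ satisfy (ii), see Donoho and Johnstone (1998). They satisfy the bound in (i) with $s=m+1/2-1/(p\wedge2)$.

For a nonincreasing function $r:[1,\infty)\to[0,\infty)$ let
$$\rho(r)=\inf_{z>1}\frac{\int_1^z r(y)\,dy}{\int_1^z y^{-1/\beta}\,dy}\quad\text{if }\beta>0,\qquad \rho(r)=r(1+)\quad\text{if }\beta=0.$$
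Suppose that for each $y\ge1$ we are given an estimator $\hat\theta_y$ in model (1.1) with precision $\lambda y$. Suppose further that $r_\theta$, $\theta\in\Theta$, are nonincreasing functions with $E_\theta\|\hat\theta_y-\theta\|^2\le r_\theta(y)$. We define
$$\mathcal R_\beta(\lambda)=\inf\ \sup_{\theta\in\Theta}\rho(r_\theta),\tag{2.3}$$
where the infimum extends over all such estimators and risk bounds. In words, a parameter counts as easy if its risk is small at precision $\lambda$, but also if its risk falls quickly once the precision increases.

**Lemma 2.1.** *Assume (A3).*

*(i) For every $\eta>0$, $c_\eta\, r(1+\eta)\le\rho(r)\le r(1+)$ with $c_\eta>0$. If $r_n\to r$ almost everywhere, then $\rho(r)\le\liminf\rho(r_n)$.*

*(ii) $\mathcal R_\beta(\lambda)$ is nonincreasing and $\lambda\mathcal R_\beta(\lambda)$ is nondecreasing. Further, $c\mathcal M\le\mathcal R_\beta\le\mathcal M$ and $\mathcal R_0=\mathcal M$.*

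In particular, $t/\mathcal R_\beta(TJ(t))$ is continuous, with limits $0$ and $\infty$ at the ends of $(0,\infty)$. Let $R=R_T>0$ be any solution of
$$R=\mathcal R_\beta(TJ(R)).\tag{2.4}$$
We abbreviate
$$\kappa=\kappa(R),\qquad\Gamma=TJ(R),\qquad D=\Gamma R=T\kappa .$$
By (A2), (A3) and Lemma 2.1,
$$D\asymp R^{-1/(2m)},\qquad R=T^{-2m/(2(1-\beta)m+1)+o(1)}.\tag{2.5}$$
The number $D$ plays the role of the dimension of the problem.

## 3. Divergences between shifted innovation densities

For densities $q,q'$ we write $q^w=q(\cdot-w)$ and $d(q,q')=\|\sqrt q-\sqrt{q'}\|_{L_2}$. With $F(a,b)=a\log(a/b)-a+b$ and $M\ge1$, let
$$\mathrm{KL}(q,q')=\int F(q,q'),\qquad \mathrm{KL}_M(q,q')=\int F(q,\,q'\vee e^{-M}q).$$
Then $\mathrm{KL}_M\le\mathrm{KL}$. The function $(x^2-1-2\log x)^{1/2}$ is Lipschitz on $[e^{-M/2},\infty)$, so
$$|\mathrm{KL}_M(q,q')^{1/2}-\mathrm{KL}_M(q,q'')^{1/2}|\le C_M\,d(q',q'').\tag{3.1}$$
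The next lemma takes the place of a quadratic expansion of the likelihood, which is not available for irregular innovations.

**Lemma 3.1.** *Assume (A1) and (A2). Then $\varepsilon_1$ has a density $g$. For $0<t\le1$, $w\in\mathbb R$ and $y=1+w^2/t$ the following hold.*

*(i) $d^2(g^w,g_t)\le Cy\kappa(t)$ and $c\kappa(w^2\wedge1)\le d^2(g^w,g)\le C\kappa(w^2)$.*

*(ii) $\mathrm{KL}(g^w,g_t)+\int g^w\log^2(g^w/g_t)\le Cy^3\kappa(t)$ and $(\mathrm{KL}-\mathrm{KL}_M)(g^w,g_t)\le Cy^3\kappa(t)/M$.*

*(iii) The functions $k_t(z)=\mathrm{KL}(g^{z\sqrt t},g_t)/\kappa(t)$ are equicontinuous on compact sets, and $Ek_t(Z)\to1/(2-2\beta)$ as $t\to0$.*

*(iv) For random variables $W,W'$ and the mixtures $q=Eg^{\sqrt tW}$, $q'=Eg^{\sqrt tW'}$,*
$$|EW-EW'|\le C\frac{d(q,q')}{\sqrt{\kappa(t)}}+CE\big(W^2+W'^2+|W|^3+|W'|^3\big).$$

## 4. Bayes risks in the time series and in white noise

We fix $\delta>0$ and put $L=T^\delta$ and $K=\lceil(L^2/\sqrt R)^{1/s}\rceil$. Since $1/(2s)<1-\beta$, we can take $\delta$ so small that, for large $T$,
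$$K\kappa\le T^{-\delta},\qquad L^8=o(D).\tag{4.1}$$
Then also $KR\to0$, $K=o(T)$ and $LK^{-s}=o(\sqrt R)$.

It is convenient to treat the unobserved past as part of the parameter. We therefore consider the model
$$X_n=\sum_{k=0}^{n-1}a_k(\theta)\varepsilon_{n-k}+x_n,\qquad |x_n|\le Ln^{-s},\quad n\le2T,\tag{4.2}$$
with parameter $\vartheta=(\theta,x)$. Our first result localizes the problem.

**Proposition 4.1.** *Assume (A1) through (A3), and let $\eta>0$. In model (2.1) there is an estimator $\tilde\theta$, based on the first $\lfloor\eta T\rfloor$ observations and taking finitely many values in $\Theta$, with $\sup_\Theta E_\theta\|\tilde\theta-\theta\|^4\le C_\eta R^2$.*

Fix $A<\infty$. A *local prior* is a law of $\vartheta$ under which $\theta$ takes finitely many values in $\Theta$, all with $\|\theta-\theta^0\|^2\le AR$ for some center $\theta^0\in\Theta$. Prior and center may depend on $T$ in an arbitrary way. Put $h=(\theta-\theta^0)/\sqrt R$.

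For $\ell\ge0$ we introduce side information $S_\ell$. It consists of the integer $\lfloor D\|h\|^2\rfloor$ and the path $(y\sqrt D\,h+B_y)_{y\le\ell}$, where $B$ is an independent sequence of standard Brownian motions. The path is equivalent to an observation (1.1) with precision $\ell\Gamma$.

Let $\hat h_{n,\ell}$ be the posterior mean of $h$ given $X_1,\dots,X_n$ and $S_\ell$ in model (4.2). Set
$$V_{n,\ell}=\|h-\hat h_{n,\ell}\|^2\in[0,4A],\qquad \bar V(\ell)=E(V_{0,\ell}\mid\theta),\qquad H(v)=\frac{v^{1-\beta}}{1-\beta}.$$
Thus $\bar V$ is the risk curve, at the true parameter, of the Bayes estimator that uses the side information alone.

**Proposition 4.2.** *Assume (A1) through (A3). Every sequence of local priors has a subsequence along which the functions $(\tau,\ell)\mapsto V_{\lfloor\tau T\rfloor,\ell}$ and $\bar V$ converge jointly in law to limits $V$ and $V_0$. The first converges in $L_{1,\mathrm{loc}}([0,2]\times[0,\infty))$, the second in the sense of locally uniform convergence of primitives. Almost surely $V$ is nonincreasing in both arguments, and there is a Lipschitz function $u$ with*
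$$u(0,\ell)=\int_0^\ell V_0,\qquad \partial_\ell u=V,\qquad \partial_\tau u=H(V)\quad\text{a.e.}\tag{4.3}$$

The limits may be random, because we assume nothing about the structure of the prior. Since $u$ is concave in $\ell$, the curve $V_0$ is nonincreasing. Let $v_\tau=\partial_\ell u(\tau,0+)$. This is the normalized loss after $\tau T$ observations when the side information is vanishingly weak.

**Proposition 4.3.** *In the situation of Proposition 4.2, almost surely, for all $\tau\in(0,2)$ and $v>0$,*
$$\rho\big(V_0(\tau v^{-\beta}\,\cdot)\big)\ge v\quad\text{if }v=v_\tau,\qquad \rho\big(V_0(\tau v^{-\beta}\,\cdot)\big)\le v\quad\text{if }v>v_\tau .$$

Finally, weak side information can be replaced by a few more observations. Let $\mathcal B_n$ be the Bayes risk for $h$ based on $X_1,\dots,X_n$ alone.

**Lemma 4.1.** *Assume (A1) through (A3). For local priors, $0<\tau<\tau'\le1$ and $0<\ell\le1$,*
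$$\limsup_{T\to\infty}\big(\mathcal B_{\lfloor\tau'T\rfloor}-EV_{\lfloor\tau T\rfloor,\ell}\big)\le C(A,\tau,\tau')\,\ell^{1/4}.$$

## 5. The minimax risk

### 5.1. The general formula

**Theorem 5.1.** *Assume (A1) through (A3), and let $R_T$ solve (2.4). Then, in model (2.1),*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|^2=(1+o(1))\,R_T .$$

The innovation law enters only through $J$, and the parameter set only through the white noise model. Together with Lemma 2.1 and (2.5), the theorem yields the following.

**Corollary 5.1.** *Assume (A1) through (A3).*

*(i) If the Fisher information $J_0$ is finite, the minimax risk is $(1+o(1))\mathcal M(TJ_0)$.*

*(ii) If $J(t)\asymp t^{-\beta}$, the minimax risk is of exact order $T^{-2m/(2(1-\beta)m+1)}$.*

In (i) we have $J_0>1$ unless the innovations are Gaussian. For uniform or exponential innovations and $s>1$, the rate in (ii) is $T^{-2m/(m+1)}$, compared with the Gaussian rate $T^{-2m/(2m+1)}$.

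### 5.2. Ellipsoids and Besov bodies

We identify $\theta$ with the even function $\sum\theta_k\cos k\omega$. Let $\{\psi_{j,k}\}_{j\ge0,\,k\in I_j}$ be an orthonormal basis of $\ell_2$ such that $I_0$ is finite, $\#I_j=2^j$ for $j\ge1$, and $\psi_{j,k}$ has degree at most $C2^j$. Symmetrized periodic Meyer wavelets have these properties. With $\alpha_{j,k}=\langle\theta,\psi_{j,k}\rangle$ and $0<p\le2$, consider the Besov body
$$\Theta=\Big\{\theta:\ \sum_j2^{jsp}\sum_{k\in I_j}|\alpha_{j,k}|^p\le Q\Big\},\qquad s=m+\frac12-\frac1p .\tag{5.1}$$
Let $R_T^*$ denote a solution of the simpler equation (1.2).

**Theorem 5.2.** *Assume (A1) and (A2), and let $Q>0$.*

*(i) If $\Theta=\{\theta:\sum k^{2m}\theta_k^2\le Q\}$ with $m>1/(2-2\beta)$, then $\mathcal R_\beta(\lambda)\sim\mathcal M(\lambda)$ and $R_T\sim R_T^*$.*

*(ii) Fix $s>1/(2-2\beta)$ and $\eta>0$. For all sufficiently small $p$, the class (5.1) satisfies (A3), and*
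$$\limsup_{\lambda\to\infty}\Big|\frac{\mathcal R_\beta(\lambda)}{\mathcal M(\lambda)}-(1-\beta)\Big|\le\eta,\qquad \limsup_{T\to\infty}\Big|\frac{R_T}{R_T^*}-(1-\beta)^{1/(1-\beta)}\Big|\le\eta .$$

Hence (1.2) fails on some Besov body for every innovation law satisfying (A1) and (A2) with $\beta>0$. For uniform and exponential innovations the limiting ratio is $1/4$.

## 6. Concluding remarks

1) The innovation law, including its variance, is known throughout. This fixes the mean of $\log f$. If the variance were unknown, the error in estimating it would have to be taken into account, and it could dominate rates faster than $T^{-1}$.

2) The estimator in Theorem 5.1 depends on $\Theta$ and is obtained from the minimax theorem. We do not claim that it is adaptive or easy to compute. It would be interesting to know whether the gain in Theorem 5.2(ii) can be realized in polynomial time.

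3) Theorem 5.1 applies to all Besov balls satisfying (A3). We have not decided for which intermediate values of $p$ the functional $\mathcal R_\beta$ is asymptotically smaller than $\mathcal M$.

## 7. Proofs

We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2). In a dominated experiment with a compact metric decision space and a bounded loss that is continuous in the decision, the minimax risk of randomized rules equals the supremum of the Bayes risks of finitely supported priors.

*Proof of Lemma 2.1.* (i) The case $\beta=0$ is clear, so let $\beta>0$. The upper bound follows by letting $z\downarrow1$. The ratio defining $\rho$ is always at least $r(z)$. For $z\ge1+\eta$ it is also at least $\eta\, r(1+\eta)(1-\beta)/\beta$. This gives the lower bound.

Now choose nearly minimizing $z_n$ for $r_n$, and pass to a subsequence attaining the lower limit with $z_n\to z\in[1,\infty]$. If $z>1$, apply Fatou's lemma. If $z=1$, use $r(1+)\le\liminf r_n(z_n)$.

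(ii) Adding noise shows that $\mathcal R_\beta$ is nonincreasing. For $c\le1$, the functional of the subset $c\Theta$ at $\lambda$ equals $c^2\mathcal R_\beta(c^2\lambda)$, so $\lambda\mathcal R_\beta(\lambda)$ is nondecreasing. Both facts also hold for $\mathcal M$. Constant risk bounds give $\mathcal R_\beta\le\mathcal M$. By (i), $\mathcal R_\beta(\lambda)\ge c_\eta\mathcal M((1+\eta)\lambda)\ge c_\eta\mathcal M(\lambda)/(1+\eta)$, and $c_\eta=1$ if $\beta=0$. □

*Proof of Lemma 3.1.* Let $\varphi_t$ be the $N(0,t)$ density. From $g_t''=g_{t/2}'*\varphi_{t/2}'$ and the Cauchy–Schwarz inequality,
$$\int (g_t'')^2/g_t\le 2J(t/2)/t\le C\kappa(t)/t^2.\tag{7.1}$$
By the heat equation, $\|\partial_t\sqrt{g_t}\|_{L_2}\le C\sqrt{\kappa(t)}/t$. This is integrable at zero by (2.2). Hence $g$ exists and $d^2(g,g_t)\le C\kappa(t)$. Since $d^2(g_t^w,g_t)\le w^2J(t)/4$, the first bound in (i) follows. Taking $t=w^2$ gives $d^2(g^w,g)\le C\kappa(w^2)$ for $|w|\le1$, and this bound is trivial for $|w|>1$. The lower bound in (i) is proved at the end.

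(ii) Let $\Lambda=\log(g^w/g_t)$, $a\ge2$ and $t'=16e^{-2a}t\le t/2$. Then
$$\varphi_{t'}^w\le\sqrt{t/t'}\,e^{w^2/t}\varphi_t\le\tfrac14e^{a+y}\varphi_t .$$
On $\{\Lambda>y+a\}$ we thus have $g_{t'}^w\le g^w/4$. Consequently
$$\int_{\Lambda>y+a}g^w\le4d^2(g,g_{t'})\le Ce^{-2\gamma a}\kappa(t).$$
On $\{\Lambda\le y+2\}$, both $F(g^w,g_t)$ and $g^w\Lambda^2$ are at most $Cy^2(\sqrt{g^w}-\sqrt{g_t})^2$. These two facts and the first bound in (i) prove the first assertion. The second follows from $(\mathrm{KL}-\mathrm{KL}_M)(g^w,g_t)\le\int g^w(\Lambda-M)_+\le\int g^w\Lambda^2/M$.

(iii) We have $\mathrm{KL}_M(g^w,g_t)=\mathrm{KL}_M(g,g_t^{-w})$. Equicontinuity therefore follows from (3.1), the bound for shifts of $g_t$, and (ii). The quantity $\kappa(t)Ek_t(Z)$ is the difference of the differential entropies of $g_t$ and $g$, and it tends to zero by (ii). By de Bruijn's identity it equals $\frac12\int_0^tJ$. By Karamata's theorem this is asymptotic to $\kappa(t)/(2-2\beta)$.

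(iv) Let $\sigma=-\sqrt t\,g_t'/g_t$, so that $\int\sigma^2g_t=\kappa(t)$. Integration by parts gives $\int(g_t')^4/g_t^3=\frac32\int(g_t')^2g_t''/g_t^2$. By the Cauchy–Schwarz inequality and (7.1), $\int\sigma^4g_t\le C\kappa(t)$. Clipping $\sigma$ at a large constant therefore gives a uniformly bounded function $\chi$ with $\int\chi\sigma g_t\ge\kappa(t)/2$. Moreover,
$$\int\chi^2g_t^w\le2\kappa(t)+Cd^2(g_t^w,g_t)\le Cy\kappa(t).$$
The function $G(w)=\int\chi g_t^w$ satisfies $G'(0)\ge\kappa(t)/(2\sqrt t)$ and, by (7.1), $|G''(w)|\le C\sqrt y\,\kappa(t)/t$.

We may assume that the expectation on the right of (iv) is at most 1, since otherwise the claim is trivial. Convolution does not increase $d$, so
$$|EG(\sqrt tW)-EG(\sqrt tW')|=\Big|\int\chi\,\big((q-q')*\varphi_t\big)\Big|\le C\sqrt{\kappa(t)}\,d(q,q').$$
Taylor expansion of $G$ now proves (iv).

Finally, take $W=0$, $W'=\pm c_0$ with a small constant $c_0$, and $t=w^2/c_0^2$. This gives the lower bound in (i) for $|w|\le c_0$. For $|w|\ge c_0$ the function $d(g^w,g)$ is continuous, positive and tends to $\sqrt2$ at infinity. □

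*Preliminary estimates.* Since $s>1/2$, the set $\Theta$ is compact and bounded in $\ell_1$. For $\theta\in\Theta-\Theta$ and $a_+=(a_k(\theta))_{k\ge1}$ we have
$$\|a_+\|_1\le C,\quad\sum_{k\ge n}a_k^2\le Cn^{-2s},\quad\|a_+-\theta\|\le C\|\theta\|_1\|\theta\|,\quad\|a_+\|\ge c\|\theta\|.\tag{7.2}$$
The first three bounds follow by expanding the exponential in convolution powers. For the second, note that if $j$ lags sum to at least $n$, one of them is at least $n/j$. For the last, apply Parseval's identity to the inequality $|\operatorname{Re}z|\le C|e^z-1|$, valid for bounded $z$.

By (7.2) and Rosenthal's inequality, $n^s\sum_{k\ge n}a_k(\theta)\varepsilon_{n-k}$ has bounded moments of every order. Hence any stretch of the stationary series of length at most $2T$ follows model (4.2), conditionally on the earlier innovations. The exceptional event has probability smaller than every power of $T$.

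In model (4.2), let $\|\theta-\theta^0\|^2\le AR$ with $\theta^0\in\Theta$, and put
$$U_n=\sum_{k<n}a_k(-\theta^0)X_{n-k}=\varepsilon_n+\mu_n,\qquad \mu_n=\sum_{1\le k<n}a_k(\theta-\theta^0)\varepsilon_{n-k}+x_n',$$
where $x_n'=\sum_{k<n}a_k(-\theta^0)x_{n-k}$. Splitting this sum at $k=n/2$ shows $|x_n'|\le CLn^{-s}$. Observing $U_1,\dots,U_n$ is equivalent to observing $X_1,\dots,X_n$.

All moments of $\mu_n/(\sqrt R+Ln^{-s})$ are bounded. Let $t_n=\min(1,R+L^2n^{-2s})$. We use Lemma 3.1(ii), the subadditivity of $\kappa(\cdot)$ and $\sum_n\kappa(n^{-2s})<\infty$. The $O(L^2)$ indices with $t_n=1$ contribute $O(L^6)$ each. This gives
$$E\,\mathrm{KL}(g^{\mu_n},g_{t_n})\le C\kappa\quad(n\ge K),\qquad \sum_{n\le N}E\,\mathrm{KL}(g^{\mu_n},g_{t_n})\le C(N\kappa+L^8).\tag{7.3}$$
The predictive density minimizes the expected divergence. Therefore (7.3) also bounds the mutual informations between $\vartheta$ and $U_n$ given the earlier observations, with or without side information.

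For $n>2K$ we write $n'=n-K-1$ and
$$\xi=(\varepsilon_{n-1},\dots,\varepsilon_{n-K},0,\dots),\qquad\zeta=(U_{n-1},\dots,U_{n-K},0,\dots).$$
The coordinates of $h$ beyond $K$ have norm $o(1)$, and $\|\theta-\theta^0\|_1\le\sqrt{AKR}+CK^{1/2-s}\to0$. Hence, uniformly in $n$ and in the mean of every order,
$$\|\zeta-\xi\|\to0,\qquad \mu_n/\sqrt R-\langle h,\xi\rangle\to0.\tag{7.4}$$
Let $\pi_{n,\ell}$ be the posterior law of $\vartheta$. Pinsker's inequality and (7.3) give
$$E\|\pi_{n-1,\ell}-\pi_{n',\ell}\|_{TV}\le C\sqrt{K\kappa}\to0.\tag{7.5}$$
The same holds without side information. This decouples the posterior from the $K$ most recent observations.

*Proof of Proposition 4.1.* For any prior, the mutual information in (1.1) is one half of the integral of the Bayes risk over the precision (Guo, Shamai and Verdú, 2005). By (A3) it is at most $C\lambda^{1/(2m+1)}$. Choose $\lambda\asymp\Gamma$ with $\mathcal M(\lambda)\le R/16$. The points of a $\sqrt R$-separated subset of $\Theta$ can then be identified with error probability at most $1/2$. By Fano's inequality, $\Theta$ has a $\sqrt R$-net with at most $e^{CD}$ points.

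Take a finitely supported prior in model (4.2) and a sample size $N\asymp T$. Following Yang and Barron (1999), we condition on the nearest net point. Then (7.3) yields $I(\vartheta;X_1,\dots,X_N)\le CD$. Write $I_n=I(\vartheta;X_n\mid X_1,\dots,X_{n-1})$. By averaging, some $n\in(2K,N]$ satisfies
$$I_n\le C\kappa,\qquad I_{n-K}+\dots+I_{n-1}\le CK\kappa .$$

Draw $\vartheta'$ from the posterior at time $n-1$. Let $\mu,\mu'$ be the conditional means of $X_n$ under $\vartheta,\vartheta'$. Then $Ed^2(g^\mu,g^{\mu'})\le4I_n$. By Lemma 3.1(i) and (2.2),
$$P\big((\mu-\mu')^2>yR\big)\le Cy^{-\gamma},\qquad 1\le y\le1/R .$$
By Pinsker's inequality, this probability changes by at most $CT^{-\delta/2}$ if $\vartheta'$ is drawn at time $n'$ instead. In that case $\mu-\mu'$ equals $\sum_{k=1}^Ka_k(\theta-\theta')\varepsilon_{n-k}$ plus a remainder, and these $K$ innovations are independent of the coefficients and the remainder. The Paley–Zygmund inequality and (7.2) give
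$$P(\|\theta-\theta'\|^2>CyR)\le C(y^{-\gamma}+T^{-\delta/2}).$$
The set $\Theta$ is bounded and $1/R$ grows polynomially. Hence $E(\|\theta-\theta'\|^2/R)^{c_1}\le C$ for some $c_1>0$ that does not depend on the ratio $N/T$. By the minimax theorem, a single estimator with values in $\Theta$ obeys such a bound for all $\vartheta$.

Apply it to $k$ consecutive blocks of length $\lfloor\eta T/k\rfloor$ of the stationary series. Among the $k$ estimates, select the center of the smallest ball containing more than half of them. If more than half lie within distance $a$ of $\theta$, the selected one lies within $3a$. By successive conditioning, its squared error exceeds $9yR$ with probability at most $C_ky^{-c_1k/2}$, apart from a term smaller than every power of $T$. Choose $k>4/c_1$ and round the estimate to the net. □

*Proof of Proposition 4.2.* Let $\Sigma_{n,\ell}$ be the posterior covariance of $h$, and put
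$$u_{n,\ell}=\frac2D\log\frac{d\pi_{n,\ell}}{d\pi_{0,0}}(\vartheta),$$
evaluated at the true parameter.

*(A) Increments in $\ell$.* The filtering equations for a constant signal in white noise (Liptser and Shiryaev, 2001, Chapters 8 and 9) read
$$d\hat h_{n,\ell}=\sqrt D\,\Sigma_{n,\ell}\,d\bar B_\ell,\qquad du_{n,\ell}=V_{n,\ell}\,d\ell+2D^{-1/2}\langle h-\hat h_{n,\ell},dB_\ell\rangle,$$
where $\bar B$ is the innovation Brownian motion. Consequently
$$\int_0^\infty E\|\Sigma_{n,\ell}\|_{HS}^2\,d\ell\le\frac AD,\qquad u_{n,\ell}-u_{n,0}=\int_0^\ell V_{n,y}\,dy+O_{L_2}(D^{-1/2}).\tag{7.6}$$

Let $\tilde h$ be any estimator based on the same data, and let $e$ be the unit vector in the direction $\tilde h-\hat h_{n,\ell}$. Then $\|h-\tilde h\|^2\ge V_{n,\ell}-\langle h-\hat h_{n,\ell},e\rangle^2$, and so
$$E\big(V_{n,\ell}-\|h-\tilde h\|^2\big)_+\le E\|\Sigma_{n,\ell}\|_{op}.\tag{7.7}$$

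Given $\theta$, the variable $u_{0,\ell}$ is a function of $B_\ell$ with gradient of norm at most $4\sqrt{A/D}$. The Gaussian Poincaré inequality and (7.6) give
$$\int_0^\ell\big(V_{0,y}-\bar V(y)\big)\,dy\to0\quad\text{in }L_2.\tag{7.8}$$

*(B) The predictive law.* Fix $\ell_1<\infty$. In steps (B) and (C), probabilities and expectations include an average over $\ell\in(0,\ell_1)$. For quantities attached to a single time $n$, they also include an average over $2K<n\le2T$.

Write $\hat h=\hat h_{n',\ell}$ and $v=\operatorname{tr}\Sigma_{n',\ell}$. The side information determines $\|h\|^2$ up to $1/D$. Therefore $V_{n',\ell}-v=-2\langle\hat h,h-\hat h\rangle+O(1/D)$. The side information also provides an estimate of the first $K$ coordinates of $h$ with expected maximal error $O(\sqrt{\log T/(\ell D)})$. By Jensen's inequality, the expected maximal error of the posterior mean is at most twice as large. With (7.6) we obtain
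$$V_{n',\ell}-v\to0,\qquad\|h-\hat h\|_\infty\to0\quad\text{in probability}.\tag{7.9}$$

We now use the two-sample argument of Diaconis and Freedman (1984). Independent draws $h^1,h^2$ from $\pi_{n',\ell}$ satisfy (7.9) in place of $h$, and
$$E\langle h^1-\hat h,h^2-\hat h\rangle^2=E\|\Sigma_{n',\ell}\|^2_{HS}\to0 .$$
They are independent of $\xi$. Let $\phi(a)=\int e^{ia\langle h^1-\hat h,\xi\rangle}\pi_{n',\ell}(dh^1)$. By Lyapunov's theorem, the expectations of $\phi(a)$ and $|\phi(a)|^2$ with respect to $\xi$ are $e^{-a^2v/2}+o_P(1)$ and $e^{-a^2v}+o_P(1)$. Hence $\phi(a)-e^{-a^2v/2}\to0$ in probability for every $a$.

Let $\nu$ be the law of $w=\mu_n/\sqrt R-\langle\hat h,\zeta\rangle$ under $\pi_{n-1,\ell}$. By (7.4) and (7.5), its characteristic function is $\phi(a)+o_P(1)$. Since $Ew^4\le C$, the expected squared Wasserstein distance between $\nu$ and $N(0,v)$ tends to zero.

Let $q_n$ be the density of $U_n$ given the earlier observations and $S_\ell$. We compare it with
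$$\tilde q_n=g_t(\cdot-\sqrt R\langle\hat h,\zeta\rangle),\qquad t=R(v+\eta_T).$$
Here $\eta_T\to0$ so slowly that $y=1+w^2/(v+\eta_T)$ satisfies $Ey^6\le C$. This is possible by (7.4) and (7.9). Couple $W\sim\nu$ and $W'\sim N(0,v+\eta_T)$ optimally. Convexity of $d^2$, Lemma 3.1(i) and (2.2) give
$$Ed^2(q_n,\tilde q_n)\le C\kappa\,E\big(|W-W'|^{2\gamma}+|W-W'|^2\big)=o(\kappa).\tag{7.10}$$

*(C) Increments in $n$.* By Bayes' formula, $u_{n,\ell}-u_{n-1,\ell}=2\Delta_n/D$ with $\Delta_n=\log(g(\varepsilon_n)/q_n(U_n))$. Define $\tilde\Delta_n$ in the same way with $\tilde q_n$. From (3.1), (7.10) and Lemma 3.1(ii), for every fixed $M$,
$$E\Delta_n\ge E\,\mathrm{KL}_M(g^{\mu_n},q_n)\ge E\tilde\Delta_n-C\kappa/M-o(\kappa).$$
On the other hand, $\tilde\Delta_n-\Delta_n$ has nonnegative expectation for each single pair $(n,\ell)$. Hence $\Xi=\sum_{2K<n\le\tau T}(\tilde\Delta_n-\Delta_n)$ satisfies $E\Xi=o(D)$.

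Since $e^{-\Xi}$ is a likelihood ratio, $E\Xi_-\le Ee^{-\Xi}\le1$. Thus $E|\Xi|=o(D)$. The same argument and (7.3) show that $E|\sum_{n\le2K}\Delta_n|=o(D)$.

Let $\mathcal F_n$ be generated by $\vartheta$, $B$ and $\varepsilon_1,\dots,\varepsilon_n$. Then
$$m_n:=E(\tilde\Delta_n\mid\mathcal F_{n-1})=\kappa(t)\,k_t\big(w/\sqrt{v+\eta_T}\big).$$
By Lemma 3.1(ii), the martingale $\sum(\tilde\Delta_n-m_n)$ has variance $O(D)$. The variables $m_n-E(m_n\mid\mathcal F_{n'})$ have average variance $O(\kappa^2)$ and are uncorrelated at lags beyond $K$. Their sum is $O_{L_2}(\kappa\sqrt{KT})=o(D)$.

Fix $\eta>0$. On $\{v\ge\eta\}$, the law of $w/\sqrt{v+\eta_T}$ given $\mathcal F_{n'}$ tends to $N(0,1)$ in probability, by (7.4) and (7.9). Also $\kappa(t)/\kappa-v^{1-\beta}\to0$ there. The event $\{v<\eta\}$ contributes $O(\eta^\gamma\kappa)$ to $Em_n$. Lemma 3.1(iii) and the bound $Ey^6\le C$ therefore give
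$$E\big|2E(m_n\mid\mathcal F_{n'})/\kappa-H(V_{n',\ell})\big|\to0 .$$
Altogether, for every $\tau\le2$,
$$u_{\lfloor\tau T\rfloor,\ell}-u_{0,\ell}=\int_0^\tau H(V_{\lfloor\sigma T\rfloor,\ell})\,d\sigma+o_{L_1}(1).\tag{7.11}$$

*(D) Passage to the limit.* Put $V^T(\tau,\ell)=V_{\lfloor\tau T\rfloor,\ell}$ and let $a\in[0,\eta]^2$. On a bounded rectangle, (7.6) and (7.7) give $E\int(V^T(\cdot+a)-V^T)_+=O(D^{-1/2})$. The integral of $V^T(\cdot+a)-V^T$ itself is $O(\eta)$.

Thus $V^T$ is within expected $L_1$-distance $C\eta+o(1)$ of its moving average over such $a$. The moving averages lie in a compact set. Hence the laws of $V^T$ are tight, and every limit $V$ is nonincreasing in both arguments. The functions $\bar V$ are bounded, so their primitives lie in a compact set as well.

Compute $u_{n,\ell'}-u_{n,\ell}-u_{0,\ell'}+u_{0,\ell}$ once by (7.6) and (7.8), and once by (7.11). In the limit, for almost all $(\tau,\ell,\ell')$,
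$$\int_\ell^{\ell'}\big(V(\tau,y)-V_0(y)\big)\,dy=\int_0^\tau\big(H(V(\sigma,\ell'))-H(V(\sigma,\ell))\big)\,d\sigma .$$
Consequently $\int_0^\ell V_0+\int_0^\tau H(V(\sigma,\ell))\,d\sigma$ has a Lipschitz version $u$ satisfying (4.3). □

*Proof of Proposition 4.3.* If $\beta=0$, then $u(\tau,\ell)=u(0,\ell+\tau)$ and $v_\tau=V_0(\tau+)$, which proves the claim. Let $\beta>0$ and
$$H^*(z)=\sup_{v\ge0}\{H(v)-zv\}=\frac{\beta}{1-\beta}\,z^{1-1/\beta}.$$
Integration of (4.3) along straight lines, and continuity, show that everywhere
$$u(\tau,\ell)\le\min_{0<z\le\infty}\{u(0,\ell+\tau z)+\tau H^*(z)\}.\tag{7.12}$$
We claim that for each $\tau$ equality holds for almost all $\ell$.

Let $V^\eta(\sigma,\ell)=\eta^{-1}\int_\ell^{\ell+\eta}V(\sigma,y)\,dy$. Then $V^\eta\le V$ and $\int_0^\infty(V-V^\eta)\,d\ell\le4A\eta$. The speed $z^\eta=(V^\eta+\eta)^{-\beta}$ is bounded, and it is Lipschitz and nondecreasing in $\ell$. Solve
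$$\ell_\sigma=\ell+\int_\sigma^\tau z^\eta(\sigma',\ell_{\sigma'})\,d\sigma',\qquad0\le\sigma\le\tau .$$
The maps $\ell\mapsto\ell_\sigma$ do not decrease distances. Hence the chain rule applies along almost every path, and
$$u(\tau,\ell)-u(0,\ell_0)=\int_0^\tau\big(H(V)-z^\eta V\big)\,d\sigma\ge\int_0^\tau\big(H^*(z^\eta)-H(\eta)-\eta^{-\beta}(V-V^\eta)\big)\,d\sigma .$$
By Jensen's inequality, the first term contributes at least $\tau H^*((\ell_0-\ell)/\tau)$. Since distances do not decrease, the other two terms are $O(\eta^{1-\beta})$ after integration over $\ell$ in a bounded interval. Letting $\eta\to0$ proves the claim.

Take an $\ell$ at which equality holds and $u(\tau,\cdot)$ is differentiable, and let $z$ be a minimizer in (7.12). Varying $\ell$ with $\ell+\tau z$ fixed shows $\partial_\ell u(\tau,\ell)=z^{-1/\beta}$. This also holds for $z=\infty$. Letting $\ell\downarrow0$, we see that $v_\tau^{-\beta}\in(0,\infty]$ minimizes $\Psi(z)=\int_0^{\tau z}V_0+\tau H^*(z)$. With $\lambda=\tau v^{-\beta}$ we have
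$$\Psi(zv^{-\beta})-\Psi(v^{-\beta})=\lambda\Big(\int_1^zV_0(\lambda y)\,dy-v\int_1^zy^{-1/\beta}\,dy\Big).$$
If $v=v_\tau$, this is nonnegative for all $z>1$. If $v>v_\tau$, it is nonpositive for $z=(v/v_\tau)^\beta\in(1,\infty]$. □

*Proof of Lemma 4.1.* We have $I(\theta;S_\ell)\le\log(AD+1)+\ell AD/2$. By the chain rule there is an $n$ with $\tau T\le n'<n\le\tau'T$ and $I(U_n;S_\ell\mid U_1,\dots,U_{n-1})\le C\ell\kappa$. So the predictive densities of $U_n$ with and without $S_\ell$ satisfy $Ed^2\le C\ell\kappa$. Apply Lemma 3.1(iv) with $t=R/\sqrt\ell$. It shows that the two posterior means of $\mu_n/\sqrt R$ at time $n-1$ differ by at most $C\ell^{1/4}$ in $L_1$.

By (7.4), the first of these means is $\langle\hat h_{n-1,\ell},\zeta\rangle+o_{L_1}(1)$. The second moments of $\langle h,\zeta\rangle$ under $\pi_{n-1,\ell}$ and $\pi_{n',\ell}$ have bounded expectation. By (7.5) and the Cauchy–Schwarz inequality, this mean is therefore $\langle\hat h_{n',\ell},\xi\rangle+o_{L_1}(1)$. Likewise the second mean is $\langle\hat h_{n'},\xi\rangle+o_{L_1}(1)$, where $\hat h_{n'}$ is the posterior mean without side information.

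Since $\xi$ is independent of both vectors, the Paley–Zygmund inequality yields $E\|\hat h_{n',\ell}-\hat h_{n'}\|\le C\ell^{1/4}+o(1)$. Both vectors are bounded, and $\mathcal B_{n'}-EV_{n',\ell}=E\|\hat h_{n',\ell}-\hat h_{n'}\|^2$. The claim follows because Bayes risks decrease with the sample size. □

*Proof of Theorem 5.1.*

*(i) Upper bound.* Take local priors and a limit as in Proposition 4.2. Fix $\lambda>0$. By Lemma 2.1 and (2.4), $\mathcal R_\beta(\lambda\Gamma)\le\max(1,1/\lambda)R$. Choose estimators and bounds $r_\theta$ that attain (2.3) at precision $\lambda\Gamma$ up to $o(R)$, and put $r^T=\min(r_\theta/R,4A)$. By (7.6) and (7.7),
$$E\int_1^z\big(\bar V(\lambda y)-r^T(y)\big)_+\,dy\to0\qquad\text{for all }z .$$
Helly's selection theorem and Lemma 2.1(i) give $\rho(V_0(\lambda\,\cdot))\le\max(1,1/\lambda)$ almost surely. By monotonicity this holds for all $\lambda$ simultaneously.

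Proposition 4.3 now shows $v_\tau\le\max(1,v_\tau^\beta/\tau)$. Hence $v_\tau\le\tau^{-1/(1-\beta)}$ for $\tau\le1$. Since $EV_{n,\ell}$ is monotone in both indices, $\limsup EV_{\lfloor\tau T\rfloor,\ell}\le\tau^{-1/(1-\beta)}$ for every $\ell>0$. By Lemma 4.1, the same bound holds for $\mathcal B_{\lfloor\tau T\rfloor}$.

The priors and centers were arbitrary. We apply the minimax theorem to model (4.2) with $\|\theta-\theta^0\|^2\le AR$, taking the closed convex hull of these $\theta$ as decision space. For every center we obtain an estimator based on $\lfloor\tau T\rfloor$ observations with maximal risk at most $(\tau^{-1/(1-\beta)}+o(1))R$, uniformly in the center.

Take $\tau=1-\eta$, use the estimator of Proposition 4.1 as center, and apply the local estimator to the remaining observations. On the event $\|\tilde\theta-\theta\|^2>AR$ the final error is at most $2\|\tilde\theta-\theta\|$. The maximal risk is therefore at most
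$$\big((1-\eta)^{-1/(1-\beta)}+4C_\eta/A+o(1)\big)R .$$
Let $A\to\infty$ and then $\eta\to0$.

*(ii) Lower bound.* Suppose that along a subsequence some estimators have maximal risk at most $v'R$ with $v'<1$. We may assume that they are bounded. Fix $v\in(v',1)$ and a small $\eta>0$, and put $\tau=1+\eta$ and $\lambda=\tau v^{-\beta}$. We shall construct white noise estimators that contradict (2.4).

First we discretize the risk curves. Let $y_i=(1+\eta)^i$. For a nonincreasing $r$ with $\rho(r)\le v$ and $i=1,\dots,I$, let $b_i$ be the smallest multiple of $\eta'$ exceeding $r(y_i)$. Let $r_b$ equal $b_i$ on $[y_{i-1},y_i)$ and $b_I$ beyond $y_I$. Then $r_b\le r+\eta'$ on $[1,y_I)$. If $I$ is large and then $\eta'$ small, it follows that
$$\rho(r_b+\eta')\le v+\eta\tag{7.13}$$
for all such $r$. For $\beta>0$ this uses $\int_1^\infty y^{-1/\beta}dy<\infty$. By Lemma 2.1(i), the vectors $b$ range over a finite set $\mathcal Q$, which does not depend on $A$.

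Let $\Theta^*$ be a finite net of $\Theta$. We choose it so fine that, for bounded estimators and precisions $O(\Gamma)$, the risk at any point differs by $o(R)$ from the risk at the nearest net point. It suffices to treat $\theta\in\Theta^*$.

Take a prior on the points of $\Theta^*$ within $\sqrt{AR}$ of a center. Given $\theta$, draw $x$ from its law in the stationary model, and replace it by $0$ if it violates (4.2). This gives a local prior. We say that it *covers* a point $\theta$ of its support *with type* $b\in\mathcal Q$ if, at this $\theta$, the average of $\bar V(\lambda\,\cdot)$ over $[y_i,y_{i+1}]$ is less than $b_i$ for all $i\le I$.

For any sequence of such priors, $EV_{n,\ell}\le v'+o(1)$ when $n\ge T$. Hence every limit satisfies $Ev_\tau\le v'$ and $P(v_\tau<v)\ge1-v'/v=:2c_2$. On this event, Proposition 4.3 gives $\rho(V_0(\lambda\,\cdot))\le v$. Covering is an open condition on $\bar V$. By the portmanteau theorem, for large $T$ every such prior covers a set of its own mass at least $c_2$.

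There are only finitely many subsets of $\Theta^*$. Von Neumann's minimax theorem thus provides, for each center, a *random* prior that covers each net point within $\sqrt{AR}$ of the center with probability at least $c_2$.

Now put $\lambda'=\lambda(y_2+2\eta)$ and consider model (1.1) with precision $\lambda'\Gamma y$. Let $i\le I$ be the largest index with $y\ge y_{i-1}$. By randomization we split the observation into independent observations of the form (1.1):

- $k$ preliminary observations, each with precision $\eta\lambda\Gamma/k$;
- a main observation, with precision drawn uniformly from $\lambda\Gamma[y_i,y_{i+1}]$;
- a validation observation, with precision $\eta\lambda\Gamma$.

Each preliminary observation gives a center in $\Theta^*$. If $A=A(k,\eta)$ is large, this center is within $\sqrt{AR}$ of $\theta$ with probability at least $1/2$. For each of the $k$ centers, draw a random prior as above. These $k$ attempts are independent, and their law does not depend on $y$. So there is a type $b=b(\theta)$ with which each attempt covers $\theta$ with probability at least $c_2/(2\#\mathcal Q)$.

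From the main observation compute the Bayes estimators of $\theta$ for the $k$ priors, once for each possible value of $\lfloor D\|h\|^2\rfloor$. Add one bounded estimator with maximal risk at most $2\mathcal M(\Gamma)\le CR$. The smallest loss among these $O(D)$ candidates has expectation at most
$$\big(b_i+C(1-c_2/(2\#\mathcal Q))^k\big)R .$$
We fix $k$ such that this is at most $(b_i+\eta'/2)R$.

Select the candidate that maximizes the likelihood of the validation observation. Its distance to $\theta$ exceeds the smallest distance by at most $2(\eta\lambda\Gamma)^{-1/2}\max_e|\langle Z,e\rangle|$, where $e$ runs over the normalized differences of candidates. This term has second moment $O(\Gamma^{-1}\log D)=o(R)$.

For large $T$ the selected estimator thus has risk at most $(r_{b(\theta)}(y)+\eta')R$. By Lemma 2.1(ii) and (7.13),
$$R/\lambda'\le\mathcal R_\beta(\lambda'\Gamma)\le(v+\eta)R .$$
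Letting $\eta\to0$ gives $v^\beta\le v$. This is impossible, because $v<1$ and $\beta<1$. □

*Proof of Theorem 5.2.* We first record a lower bound. Consider priors in (1.1) that give $\Theta$ probability tending to one, and numbers $A_\lambda>0$. Suppose that at precision $\lambda y$ the loss of the Bayes estimator is $(r(y)+o_P(1))A_\lambda$, with $r$ nonrandom and nonincreasing. Suppose also that the posterior covariance has operator norm $o(A_\lambda)$ uniformly.

By the argument for (7.7), any estimator has risk at least $(r(y)-o(1))A_\lambda$ on a set of prior probability tending to one. By a diagonal argument we find points of $\Theta$ at which this holds for every rational $y$. Helly's theorem and Lemma 2.1(i) give
$$\liminf_{\lambda\to\infty}\mathcal R_\beta(\lambda)/A_\lambda\ge\rho(r).\tag{7.14}$$

(i) Define $N$ by $mN^{2m+1}=(m+1)(2m+1)Q\lambda$. By Pinsker (1980), $\mathcal M(\lambda)\sim A_\lambda:=mN/((m+1)\lambda)$. Take independent centered normal $\theta_k$ with variances $((N/k)^m-1)/\lambda$ for $\eta N\le k\le N$, and $\theta_k=0$ otherwise. By the law of large numbers the conditions above hold, with
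$$r(y)=\frac{m+1}m\int_\eta^1\frac{dx}{y+(x^{-m}-1)^{-1}} .$$
Since $r(y)\ge r(1)/y$, we have $\rho(r)=r(1)$, and $r(1)\to1$ as $\eta\to0$. Hence $\mathcal R_\beta\sim\mathcal M$. The function $tJ(t)^{2m/(2m+1)}$ varies regularly with positive index, so $R_T\sim R_T^*$.

(ii) Put $b=sp$, define $N$ by $N^{1+b}=Q\lambda^{p/2}$, and let $A_\lambda=2N/(eb\lambda)$. This is a constant multiple of $\lambda^{-2m/(2m+1)}$. We show, for every $\beta\in[0,1)$, that the upper and lower limits of $\mathcal R_\beta(\lambda)/A_\lambda$ tend to $1-\beta$ as $p\to0$. The case $\beta=0$ then gives (A3)(ii), and the first assertion follows. The second follows because $tJ(t)^{2m/(2m+1)}$ varies regularly with index $1-2m\beta/(2m+1)$, which tends to $1-\beta$ as $p\to0$. Below, $\eta$ is an auxiliary small number.

*Upper bound.* Hard thresholding at $t$, with unit noise and mean $\mu$, has risk
$$\mu^2P(|\mu+Z|\le t)+E\,Z^2I(|\mu+Z|>t)\le\mu^2I(|\mu|\le(1+\eta)t)+C_\eta\big(\mu^2\wedge1+e^{-t^2/(2+\eta)}\big).$$
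To see this, distinguish $|\mu|\lessgtr(1+\eta)t$ in the first term and $|\mu|\lessgtr1$ in the second.

At precision $\lambda y$, keep the levels with $2^j\le N$. Threshold the others at $t_j/\sqrt{\lambda y}$, where $t_j^2=2(1+\eta)\log(2^j/N)$. On these levels $\sum\alpha_{j,k}^2\wedge\lambda^{-1}\le\lambda^{p/2-1}QN^{-b}=N/\lambda$. The risk is therefore bounded by the nonincreasing function
$$r_\theta(y)=C_\eta\frac N\lambda+\sum_{2^j>N}\sum_k\alpha_{j,k}^2\,I\big(\lambda y\alpha_{j,k}^2\le(1+\eta)^2t_j^2\big).$$
For any $z\ge1$,
$$\rho(r_\theta)\Big(1+\int_1^zy^{-1/\beta}dy\Big)\le r_\theta(1)+\int_1^zr_\theta(y)\,dy,$$
where we take $z=1$ if $\beta=0$. A single coefficient contributes to the right side at most
$$\min\big(z\alpha_{j,k}^2,\ (1+\eta)^2t_j^2/\lambda\big)\le z^{p/2}\lambda^{p/2-1}|\alpha_{j,k}|^p\big(1+(1+\eta)^2t_j^2\big).$$
We sum these bounds, using (5.1) and $\sup_{x\ge1}x^{-b}\log x=1/(eb)$. The right side is then at most $((1+\eta)^3z^{p/2}+C_\eta zb)A_\lambda$. Let $p\to0$, then $\eta\to0$ and, if $\beta>0$, $z\to\infty$. The bound follows from $1+\int_1^\infty y^{-1/\beta}dy=1/(1-\beta)$.

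*Lower bound.* Since $\mathcal R_0\ge\mathcal R_\beta$ for all $\beta$, it suffices to treat $\beta>0$. We use sparse priors as in Donoho and Johnstone (1994), but with random heights. Choose the level $j$ with $G=2^j/N\in[e^{1/b},2e^{1/b})$, and pass to a subsequence along which $G$ converges. Set all other levels to zero.

At level $j$, let each coefficient independently be nonzero with probability $\epsilon=(1-\eta)/(eG)$. A nonzero coefficient has the value $(2(1-\eta)/(b\lambda W))^{1/2}$, with an independent $W\ge1$ such that $P(W\ge y)=y^{1-1/\beta}$. The expected value of the sum in (5.1) is at most $(1-\eta)2^b(2/b)^{p/2}Q$, which is less than $Q$ for small $p$. By the law of large numbers, the conditions for (7.14) hold.

To bound $r(y)$ from below, reveal the variable $W$ of every coordinate. If $W\ge y$, the standardized height $\mu$ at precision $\lambda y$ satisfies $\mu^2\le2(1-\eta)\log(1/\epsilon)$. When the coefficient is nonzero, the posterior probability of this event is at most $2\epsilon\exp(\mu^2/2+\mu Z)$. This tends to zero in probability as $p\to0$, uniformly in such $\mu$. Hence, for small $p$ and all $y\ge1$,
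$$r(y)\ge(1-\eta)^3\,E\,W^{-1}I(W\ge y)=(1-\eta)^3(1-\beta)\,y^{-1/\beta}.$$
Thus $\rho(r)\ge(1-\eta)^3(1-\beta)$, and (7.14) finishes the proof. □
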